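\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\,\mathrm{d}}

\title{When orthogonal projections are the worst case\\
  in a measure concentration effect for matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $A$ be a nonzero real $(m\times n)$-matrix, $m<n$, with stable rank
$r=\|A\|_F^2/\|A\|^2$. We ask how large the portion of the unit sphere
can be on which $\|Ax\|<\delta\,\|A\|$ holds. For integer $r$, we show
that it is at most the portion belonging to an orthogonal projection of
rank $r$ if $n\delta^2\leq r-2/3$, and at least this portion if
$n\delta^2\geq r+2/3$. Examples show that no constant smaller than $2/3$
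works in all dimensions. For noninteger $r$, the same comparison with a
beta distribution holds with somewhat larger explicit constants. Among
the square matrices of stable rank $r<n$, we reduce the search for the
worst case, for every $\delta$ with $n\delta^2<r$, to at most $r+1$
explicit matrices. As a consequence, the median of
$n\|Ax\|^2/\|A\|^2$ differs from its mean by at most $2/3$.
\end{abstract}


\section{Introduction}
\label{sec1}

Let $A$ be a nonzero real matrix with $n$ columns and let $0<\delta<1$.
We denote by $F_A(\delta)$ the normed area measure of the part of the
unit sphere in $\mathbb{R}^n$ on which
\begin{equation}    \label{eq:set}
\|Ax\|<\delta\,\|A\|\|x\|
\end{equation}
holds, with the euclidean norm for vectors and the spectral norm for
matrices. Yserentant \cite{Y1} studied this quantity for
$(m\times n)$-matrices with $m<n$. It measures the set of the
frequencies on which his iterative method for high-dimensional
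Laplace-like equations converges slowly; see also \cite{Y2}. For an
orthogonal projection of rank $r$, by which we mean any matrix of rank
$r$ whose nonzero singular values are one, it equals
$\Psi_r(\delta^2)$, where
\begin{equation}    \label{eq:Psi}
\Psi_r(t)=\frac{\Gamma(n/2)}{\Gamma(r/2)\Gamma((n-r)/2)}
\int_0^t y^{r/2-1}(1-y)^{(n-r)/2-1}\dd y.
\end{equation}
We use this notation for all real $r$ with $0<r<n$ and set
$\Psi_r(t)=0$ for $t\leq 0$.

Yserentant compares general matrices with projections in two ways. If
$A$ has rank $m$ and condition number $\kappa<1/\delta$, and if its
largest singular value has multiplicity $m'$, then
\begin{equation}    \label{eq:old}
\Psi_m(\delta^2)\leq F_A(\delta)\leq\Psi_m(\kappa^2\delta^2),
\qquad F_A(\delta)\leq\Psi_{m'}(\delta^2);
\end{equation}
see \cite[Theorem~2.6 and Lemma~2.7]{Y1}. A single small singular value
spoils the first upper bound, and an arbitrarily small perturbation can
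spoil the second. The stable rank
\begin{equation}    \label{eq:sr}
r(A)=\frac{\|A\|_F^2}{\|A\|^2},\qquad m'\leq r(A)\leq m,
\end{equation}
formed with the Frobenius norm, has neither defect. The mean value of
$n\|Ax\|^2/\|A\|^2$ over the sphere is $r(A)$. In \cite{Y1}, the stable
rank appears through the averaged condition number
$\bar\kappa=\sqrt{m/r(A)}$, which marks the point at which the Markov
inequality stops giving information.

The subject of this paper is the question whether the multiplicity $m'$
in (\ref{eq:old}) can be replaced by the stable rank. For integer
$r=r(A)$, no better bound in terms of $n$ and $r$ could exist, because
projections would attain it. We prove that, for $m<n$ and integer $r$,
\begin{equation}    \label{eq:main}
\begin{aligned}
F_A(\delta)&\leq\Psi_r(\delta^2)&&\text{if }\; n\delta^2\leq r-2/3,\\
F_A(\delta)&\geq\Psi_r(\delta^2)&&\text{if }\; n\delta^2\geq r+2/3
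\end{aligned}
\end{equation}
(Theorem~\ref{thm:main}). Both statements become false in high
dimensions when $2/3$ is replaced by a smaller constant. This happens
for every positive limit of $r/n$, provided that $m/n$ has a larger
limit (Theorem~\ref{thm:sharp}). Theorem~\ref{thm:real} treats
noninteger $r$, with constants between $2/3$ and $6/5$ that tend to
$2/3$ as $r$ and $n-r$ grow. Behind (\ref{eq:main}) stands
Theorem~\ref{thm:list}, which identifies the worst square matrices for
all $\delta$ with $n\delta^2<r$. For these $\delta$, we also improve the
lower bound in (\ref{eq:old}) to $\Psi_m(\bar\kappa^2\delta^2)$.

Exponential bounds in terms of the stable rank are well known; see
\cite{CK} for Gaussian vectors. Exact extremal problems, too, have
mainly been studied for Gaussian vectors, which correspond to the limit
$n\to\infty$ with $r$ and $n\delta^2$ fixed. Bock, Diaconis, Huffer, and
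Perlman \cite{BDHP} and Roosta-Khorasani and Sz\'ekely \cite{RS} showed
that, far enough from the mean, tail probabilities grow when the
eigenvalues are spread out in the sense of majorization. Sz\'ekely and
Bakirov \cite{SB} studied the extremal probabilities for given trace.
Closest to our question is the work of Hallman \cite{Hallman}, who adds
a bound on the norm. He conjectured that, in our normalization, the
majorization argument applies from distance $2$ to the mean on, showed
that it cannot come closer for integer $r$, and named normalized vectors
as a possible extension. We claim no priority for his conjecture. The
estimates (\ref{eq:main}) hold on the sphere in every finite dimension,
and they reach into a range in which spreading the eigenvalues can
decrease $F_A(\delta)$, so that majorization alone cannot give them.
A different optimality property of projections on the sphere, without a
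constraint on the stable rank, is studied in \cite{Skorski}.

Our starting point, the derivative with respect to an exchange between
two eigenvalues in combination with unimodality, is taken from
\cite{BDHP,SB,RS}. The additional steps are the exclusion of
intermediate eigenvalues in section~\ref{sec3} and an inequality for
beta distributions in section~\ref{sec4}. The form of (\ref{eq:main})
recalls Hoeffding's theorem \cite{Hoeffding} that, among the sums of $n$
independent Bernoulli variables with given mean, the binomial
distribution has the largest tails from distance one to the mean on. The
constant $2/3$ is familiar from the median of the chi-square
distribution \cite{CR} and from a monotonicity theorem of Pinelis
\cite{Pinelis} for the gamma distributions.


\section{Sums of gamma variables and first comparisons}
\label{sec2}

We begin by replacing the sphere by independent random variables. In
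what follows, $G(\alpha)$ denotes a random variable with the density
$y^{\alpha-1}\mathrm{e}^{-y}/\Gamma(\alpha)$ on $y>0$, and $E$ and $E'$
denote copies of $G(1)$. All variables occurring in one sum are
independent. Let $\lambda_1,\ldots,\lambda_n$ be the eigenvalues of
$A^tA/\|A\|^2$ and let $t=\delta^2$. The direction of a standard
Gaussian vector is uniformly distributed, and its halved squared
components are copies of $G(1/2)$. Therefore
\begin{equation}    \label{eq:Phi}
F_A(\delta)=\Phi(\lambda,t),\qquad
\Phi(\lambda,t)=\Prob\bigg(\sum_{i=1}^n(\lambda_i-t)\,G_i(1/2)<0\bigg).
\end{equation}
The function $\Phi$ is nonincreasing in each $\lambda_i$. We consider it
on the polytope
\begin{equation}
\Lambda(n,r)=\{\lambda\in[0,1]^n\,|\,\lambda_1+\cdots+\lambda_n=r\}.
\end{equation}
If $r\neq nt$, the sum in (\ref{eq:Phi}) has no atoms. Then $\Phi$ is
continuous on $\Lambda(n,r)$, and
\begin{equation}    \label{eq:reflect}
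\Phi(\lambda,t)=1-\Phi(1-\lambda,1-t),\qquad
\Psi_r(t)=1-\Psi_{n-r}(1-t).
\end{equation}

By a gamma sum we mean a finite sum $Z=\sum_ic_iG_i(\alpha_i)$ with real
coefficients $c_i$. Its order is the sum of those $\alpha_i$ for which
$c_i\neq0$. Its characteristic function
\begin{displaymath}
\varphi(\omega)=\prod_i(1-\mathrm{i}\,c_i\omega)^{-\alpha_i}
\end{displaymath}
decays algebraically, with the order as exponent. If the order exceeds
$j+1$, the density $p$ of $Z$ thus has $j$ continuous derivatives, which
depend continuously on the coefficients. Let $p_c$ be the density of
$Z+cE$. Comparing Fourier transforms gives
\begin{equation}    \label{eq:ident}
p=p_c+c\,p_c',\qquad
\frac{\partial p}{\partial c_i}=-\alpha_i\,p_{c_i}',\qquad
x\,p(x)=\sum_i\alpha_ic_i\,p_{c_i}(x).
\end{equation}
For orders greater than one, the inversion formula (see \cite{Imhof})
\begin{equation}    \label{eq:inv}
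\Prob(Z<0)=\frac12-\frac1\pi\int_0^\infty
\frac{\operatorname{Im}\varphi(\omega)}{\omega}\dd\omega
\end{equation}
can be differentiated under the integral sign. The derivative with
respect to $c_i$ is $-\alpha_ip_{c_i}(0)$. For $c_i\neq c_j$, let $q$ be
the density of $Z+c_iE+c_jE'$. Because of $p_{c_i}=q+c_jq'$ and
$p_{c_j}=q+c_iq'$, we obtain the exchange formula
\begin{equation}    \label{eq:exchange}
\bigg(\frac1{\alpha_i}\frac{\partial}{\partial c_i}
-\frac1{\alpha_j}\frac{\partial}{\partial c_j}\bigg)\Prob(Z<0)
=(c_i-c_j)\,q'(0).
\end{equation}

To control the sign of $q'(0)$, we use the theorem of Yamazato
\cite{Yamazato} that every self-decomposable distribution on the real
line is unimodal. Gamma distributions are self-decomposable, and this
property passes to real multiples and independent sums. The density of a
gamma sum is therefore nondecreasing up to some point and nonincreasing
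from there on. We need two refinements.

\begin{lemma}       \label{lem:strict}
Let $p$ be the density of a gamma sum of order greater than three. If
$p(0)>0$ and $p'(0)=0$, then $p$ attains its maximum at the origin.
\end{lemma}

\begin{proof}
We can assume that no coefficient vanishes. Suppose that $p(x)>p(0)$ for
some $x$. This inequality persists under small changes of the
coefficients, and unimodality then forces $x\,p'(0)\geq0$. As a function
of the coefficients, $p'(0)$ thus has a local extremum. The second
identity in (\ref{eq:ident}) gives $p_{c_i}''(0)=0$ for all $i$, and the
first one then gives $p_{c_i}'(0)=0$. Differentiating the third one, we
arrive at the contradiction $p(0)=0$.
\end{proof}

\begin{lemma}       \label{lem:mode}
Let $Z$ be a gamma sum of order greater than three with nonzero
coefficients and mean $\bar z$, and let its density $p$ attain its
maximum at $z$. For $c\neq0$, the number
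$e(c)=(p(z)-p_c(z))/c^2$ is positive and
\begin{equation}    \label{eq:e}
p_c'(z)=c\,e(c),\qquad p_c''(z)=-e(c).
\end{equation}
Moreover, for all real $a$ and $b$,
\begin{equation}    \label{eq:cubic}
\sum_i\alpha_i\,e(c_i)\,c_i(c_i-a)(c_i-b)
=(\bar z-z-a-b)\,p(z)-ab\,z\,p''(z).
\end{equation}
\end{lemma}

\begin{proof}
The value $p_c(z)$ is the expectation of $p(z-cE)$ and hence less than
$p(z)$. The first identity in (\ref{eq:ident}) and its derivative give
(\ref{eq:e}). The third identity and its first two derivatives,
evaluated at $z$, then read
\begin{gather*}
\sum_i\alpha_ic_i^3e(c_i)=(\bar z-z)\,p(z),\qquad
\sum_i\alpha_ic_i^2e(c_i)=p(z),\\
\sum_i\alpha_ic_ie(c_i)=-z\,p''(z).
\end{gather*}
Equation (\ref{eq:cubic}) is a linear combination of these three.
\end{proof}

A first application is the lower bound announced in the introduction.
Below the mean, equal singular values are the most favorable ones for
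given Frobenius norm.

\begin{theorem}     \label{thm:lower}
Let $A$ be a nonzero $(m\times n)$-matrix, $m<n$, with stable rank $r$.
If $n\delta^2\leq r$, then
\begin{equation}
F_A(\delta)\geq\Psi_m(m\delta^2/r).
\end{equation}
\end{theorem}

\begin{proof}
Order the eigenvalues so that $\lambda_i=0$ for $i>m$. The right-hand
side is the value of $\Phi$ at $\lambda_1=\cdots=\lambda_m=r/m$. If the
first $m$ coefficients $\lambda_i-t$ are not all equal, let $a>a'$ be
the two largest values among them. We lower all those equal to $a$ and
raise all those equal to $a'$, keeping their sum fixed, until the two
groups meet. At most $m-1$ such steps make the first $m$ eigenvalues
equal. It suffices to show that $\Phi$ does not increase in a step.

During a step, $a\geq r/m-t>0$, and $a'\neq0$ except at one point at
most. Away from this point the sum in (\ref{eq:Phi}) has order at least
$3/2$, since it also contains the coefficient $-t$. Add $aE+a'E'$ to it
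and let $z$ be a maximum point of the resulting density $p$. With
$b=\min(a',0)$, the mean satisfies
\begin{displaymath}
\bar z=(r-nt)/2+a+a'\geq a+b,
\end{displaymath}
and all nonzero coefficients lie in $(-\infty,b]\cup(0,a]$. The
left-hand side of (\ref{eq:cubic}) is therefore at most zero. For $z<0$,
the right-hand side would be positive, because $ab\leq0$ and
$p''(z)\leq0$. Thus $z\geq0$ and $p'(0)\geq0$, and the assertion follows
from (\ref{eq:exchange}).
\end{proof}

We turn to the maximum of $\Phi$. The following reduction to a
one-parameter family is in the spirit of \cite{SB}. We write $s^{[\ell]}$
for $\ell$ consecutive entries equal to $s$.

\begin{lemma}       \label{lem:path}
Let $\alpha>0$, $0<r<n$, and $r\neq nt$. The probability that
$\sum_i(\lambda_i-t)G_i(\alpha)$ is negative attains its maximum over
$\Lambda(n,r)$ at a point of the form
\begin{equation}    \label{eq:three}
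\lambda=(1^{[k]},\mu,s^{[\ell]}),\qquad
1\geq\mu\geq s\geq0,\quad k+\ell+1=n.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y$ be the given sum plus $\varepsilon G(2)-\varepsilon G'(2)$. The
probability that $Y<0$ is jointly continuous in $\lambda$ and
$\varepsilon\geq0$, and the points (\ref{eq:three}) form a closed set.
It is therefore enough to treat $\varepsilon>0$. All gamma sums below
then have positive densities and order greater than three.

Let $J(a,b)=J(b,a)$ be the derivative at the origin of the density of
$Y+aE+bE'$. Suppose that $J(a,b_0)=0$ and let $p$ be the corresponding
density. The density belonging to $a$ and $b$ is $p_b+b_0p_b'$. By
Lemmas~\ref{lem:strict} and~\ref{lem:mode},
\begin{displaymath}
J(a,b)=(b-b_0)\,e(b),\qquad b\neq0.
\end{displaymath}
If $b_0\neq0$, then $J(a,0)\neq0$, as otherwise the same formula with
the roles of $0$ and $b_0$ exchanged would give $J(a,b_0)\neq0$. The
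continuous function $b\mapsto J(a,b)$ hence either has no zero or has
everywhere the sign of $b-b_0$. In both cases,
\begin{equation}    \label{eq:mono}
J(a,b)\geq0,\;\;b'>b\quad\Longrightarrow\quad J(a,b')>0.
\end{equation}

Let $\lambda$ be a maximum point, in decreasing order, and set
$c_i=\lambda_i-t$. If it is not of the form (\ref{eq:three}), there are
three different indices with $1>\lambda_i\geq\lambda_j>\lambda_l$.
Moving $\lambda_j$ and $\lambda_l$ towards each other is admissible, so
that $J(c_j,c_l)\geq0$ by (\ref{eq:exchange}). Then $J(c_j,c_i)>0$ by
(\ref{eq:mono}). Raising $\lambda_i$ and lowering $\lambda_j$ by the
same small amount is also admissible, and by (\ref{eq:exchange}) it
strictly increases the probability. This is a contradiction.
\end{proof}


\section{The worst matrices of given stable rank}
\label{sec3}

The points (\ref{eq:three}) of $\Lambda(n,r)$ form a polygonal path that
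starts at the constant vector and, for integer $r$, ends at the
projection. The function $\Phi$ is in general not monotone along this
path. We show that, for $nt<r$, its maximum is nevertheless attained at
a vertex. Recall that a function is quasiconvex if on every compact
subinterval of its domain it is largest at one of the endpoints.

\begin{lemma}       \label{lem:quasi}
Let $k\geq1$, $\ell\geq1$, and $h$ be real numbers. The function
\begin{equation}
f(v)=\Prob\big(G(k/2)+v\,G(1/2)-u\,G(\ell/2)<0\big),\qquad
u=\frac{h+v}{\ell},
\end{equation}
is quasiconvex on the interval of all $v$ for which $u>0$ and $-u<v<1$.
\end{lemma}

\begin{proof}
Quasiconvexity survives pointwise limits. We can therefore assume that
$\ell>1$ and $h\neq k-2$. For the moment, regard $v$ and $u>0$ as
independent variables. Let $p$ be the density of
\begin{displaymath}
G(\alpha_1)+v\,G(\alpha_2)-u\,G(\alpha_3),\qquad
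\alpha_1=\frac k2,\quad\alpha_2=\frac32,\quad\alpha_3=\frac\ell2+1,
\end{displaymath}
and set $Q(v,u)=p'(0)$. The order of this sum is always greater than
two, and it is greater than three if $v\neq0$. Thus $Q$ is continuous,
and continuously differentiable for $v\neq0$. By (\ref{eq:exchange}),
\begin{equation}    \label{eq:fprime}
f'(v)=\tfrac12\,(u+v)\,Q(v,u)
\end{equation}
on the line $\ell u=h+v$. We prove that $Q$ has a positive derivative
along this line at each of its zeros in the given interval. Then $f'$
changes sign at most once, from minus to plus, and the lemma follows.

First let $v=0$. If $f_1$ and $f_3$ are the densities of $G(\alpha_1)$
and $uG(\alpha_3)$, then
\begin{displaymath}
Q(0,u)=-\int_0^\infty f_1(y)f_3'(y)\dd y
=\int_0^\infty f_1(y)f_3(y)\Big(\frac1u-\frac{\alpha_3-1}{y}\Big)\dd y.
\end{displaymath}
The product $f_1f_3$ is a multiple of
$y^{\alpha_1+\alpha_3-2}\mathrm{e}^{-(1+1/u)y}$. Integration yields
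\begin{equation}    \label{eq:vzero}
\operatorname{sign}Q(0,u)=\operatorname{sign}(k-2-\ell u).
\end{equation}
As $h\neq k-2$, there is no zero with $v=0$ on our line.

Let $\mathcal C$ be the set of all zeros of $Q$ with $u>0$ and $v\neq0$.
At its points, Lemma~\ref{lem:strict} allows us to apply
Lemma~\ref{lem:mode} with $z=0$. Put $e_1=e(1)$, $e_2=e(v)$, and
$e_3=e(-u)$. By (\ref{eq:ident}) and (\ref{eq:e}),
\begin{displaymath}
\frac{\partial Q}{\partial v}=\alpha_2e_2>0,\qquad
\frac{\partial Q}{\partial u}=-\alpha_3e_3<0.
\end{displaymath}
Locally, $\mathcal C$ is thus the graph of an increasing function $u(v)$
with slope $\alpha_2e_2/(\alpha_3e_3)$. We have to show that the
continuous function
\begin{displaymath}
S=\alpha_2e_2-\alpha_3e_3/\ell
\end{displaymath}
is positive on the part of $\mathcal C$ on which $-u<v<1$.

With $D=(k+v-\ell u)/2$, the mean of our sum is $D+v-u$. Inserting the
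pairs $(v,-u)$, $(1,-u)$, and $(1,v)$ for $(a,b)$ into (\ref{eq:cubic})
gives, on $\mathcal C$,
\begin{equation}    \label{eq:solve}
\begin{aligned}
\alpha_1e_1\,(1-v)(1+u)&=D\,p(0),\\
\alpha_2e_2\,v\,(1-v)(u+v)&=(1-v-D)\,p(0),\\
\alpha_3e_3\,u\,(1+u)(u+v)&=(1+u-D)\,p(0).
\end{aligned}
\end{equation}
For $-u<v<1$, therefore $D>0$ and $S=p(0)(K_2-K_3)/(u+v)$, with the
positive quantities
\begin{displaymath}
K_2=\frac1v\Big(1-\frac{D}{1-v}\Big),\qquad
K_3=\frac1{\ell u}\Big(1-\frac{D}{1+u}\Big).
\end{displaymath}
Suppose that $K_2=K_3=K$ at such a point. There $\mathcal C$ has slope
$1/\ell$, so that $D$ is stationary along $\mathcal C$. Differentiation
along $\mathcal C$ gives at this point
\begin{equation}    \label{eq:cross}
\frac{\mathrm d}{\mathrm dv}(K_2-K_3)
=K\Big(\frac1{\ell u}-\frac1v\Big)
-D\,\bigg(\frac1{v(1-v)^2}+\frac1{\ell^2u(1+u)^2}\bigg).
\end{equation}
For $v>0$, this expression is negative, because $vK_2<\ell uK_3$ implies
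$v<\ell u$. For $v<0$, it is positive, because $|v|<u$.

Now let $(v_0,u_0)$ be a point of $\mathcal C$ with $0<v_0<1$, and follow
$\mathcal C$ to the right. As long as $v<1$, we have $D>0$ and thus
$u_0\leq u\leq(k+1)/\ell$. The curve can hence be continued up to $v=1$.
There $e_1=e_2$ and, by (\ref{eq:solve}), $D=0$, that is, $\ell u=k+1$.
The relation $\sum_i\alpha_ic_ie_i=0$ from the proof of
Lemma~\ref{lem:mode} becomes $\alpha_3e_3u=(\alpha_1+\alpha_2)e_2$, and
\begin{displaymath}
S=\Big(\alpha_2-\frac{\alpha_1+\alpha_2}{k+1}\Big)e_2
=\frac{k}{k+1}\,e_2>0.
\end{displaymath}
If $S$ were not positive at $v_0$, it would have a last zero in
$[v_0,1)$. The derivative (\ref{eq:cross}) would be nonnegative there,
which is impossible.

If $-u_0<v_0<0$, follow $\mathcal C$ to the left. As long as $u+v\geq0$,
it stays in the compact set $|v_0|\leq-v\leq u\leq u_0$. It therefore
reaches a point with $v=-u$. There $e_2=e_3$ and $S=(1-1/\ell)\,e_2>0$.
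If $S$ were not positive at $v_0$, it would have a first zero between
this point and $v_0$. The derivative (\ref{eq:cross}) would be
nonpositive there, which is again impossible.
\end{proof}

The extremal problem is now a finite one.

\begin{theorem}     \label{thm:list}
Let $1\leq r<n$ and $0<nt<r$. The maximum of $\Phi(\lambda,t)$ over
$\Lambda(n,r)$ is attained at one of the points
\begin{equation}    \label{eq:list}
\lambda^{(k)}=(1^{[k]},s_k^{[n-k]}),\qquad s_k=\frac{r-k}{n-k},\quad
k=1,\ldots,\lfloor r\rfloor,
\end{equation}
or at $\lambda^*=(1^{[\lfloor r\rfloor]},r-\lfloor r\rfloor,0,\ldots,0)$.
In particular, for integer $r$ and $n\delta^2<r$, the maximum over all
$(n\times n)$-matrices of stable rank $r$ is
\begin{equation}    \label{eq:max}
\max_AF_A(\delta)=
\max_{1\leq k\leq r}\Psi_k\bigg(\frac{\delta^2-s_k}{1-s_k}\bigg).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:path}, we only need to consider the points
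(\ref{eq:three}). For fixed $k$, they form the segment from
$\lambda^{(k)}$ to $\lambda^{(k+1)}$ if $k<\lfloor r\rfloor$, and the
possibly degenerate segment from $\lambda^{(k)}$ to $\lambda^*$ if
$k=\lfloor r\rfloor$. Here $\lambda^{(0)}$ is the constant vector.

On the segment with $k=0$, the quadratic form $\sum_i\lambda_ix_i^2$
equals $r/n+(\mu-s)(x_1^2-1/n)$ on the unit sphere. Since $t<r/n$, the
set on which it is less than $t$ grows with $\mu-s$. The maximum over
this segment is thus attained at $\lambda^{(1)}$.

On a nondegenerate segment with $k\geq1$, divide the sum in
(\ref{eq:Phi}) by $1-t$ and set
\begin{equation}    \label{eq:uv}
v=\frac{\mu-t}{1-t},\qquad u=\frac{t-s}{1-t}.
\end{equation}
Then $-u\leq v\leq1$, and $\ell u-v$ is constant. Where $u\leq0$, the
function $\Phi$ vanishes, and where $u>0$, Lemma~\ref{lem:quasi}
applies. By continuity, $\Phi$ is largest at an endpoint of the segment.

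For integer $r$, we have $\lambda^*=\lambda^{(r)}$. The quadratic form
belonging to $\lambda^{(k)}$ is $s_k+(1-s_k)(x_1^2+\cdots+x_k^2)$ on the
sphere, and its largest eigenvalue is one. This gives (\ref{eq:max}).
\end{proof}

For matrices with fewer than $n$ rows, (\ref{eq:max}) remains an upper
bound. The proof also shows why majorization is not sufficient. Let $r$
be an integer with $2\leq r\leq n-2$, and suppose that $s=(1-t)/(n-r)$
is less than $t$. At the point $(1^{[r-1]},t,s^{[n-r]})$, the derivative
of $\Phi$ in the direction of the projection has, by (\ref{eq:fprime}),
(\ref{eq:vzero}), and (\ref{eq:uv}), the sign of $r-nt-2(1-t)$. If
$r-nt<2(1-t)$, spreading the eigenvalues thus makes the set
(\ref{eq:set}) smaller at first.


\section{Comparison with orthogonal projections}
\label{sec4}

It remains to decide when the last term in (\ref{eq:max}) is the
largest. Set $\theta=n/2$, let $X_b$ be beta distributed with the
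parameters $b$ and $\theta-b$, and define
\begin{equation}
H(b,y)=\Prob\big(X_b>\mathrm{e}^y\,b/\theta\big),\qquad 0<b<\theta.
\end{equation}
This is the probability that $X_b$ exceeds its mean by the factor
$\mathrm{e}^y$. For real $0<k\leq r$ and $s_k$ as in (\ref{eq:list}),
\begin{equation}    \label{eq:PsiH}
\Psi_k\bigg(\frac{t-s_k}{1-s_k}\bigg)=H\Big(\frac{n-k}2,\,y\Big),\qquad
\mathrm{e}^y=1+\frac{r-nt}{n-r}.
\end{equation}
Since $y$ does not depend on $k$, we have to study the dependence of $H$
on $b$. It is governed by the positive, decreasing function
\begin{equation}
B(y)=\frac{y}{\mathrm{e}^y-1},\qquad B(0)=1.
\end{equation}
With $w=y/2$, its second derivative is $(w\coth w-1)/(2\sinh^2w)$. From
$0\leq w\coth w-1\leq w^2/3$ and by direct calculation, one gets
\begin{equation}    \label{eq:B}
0\leq B''(y)\leq\frac16,\qquad
1-B(y)=(1-\mathrm{e}^{-y})(1+B'(y)).
\end{equation}
The product $\mathrm{e}^{y/2}B(y)=w/\sinh w$ decreases for $y>0$.
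Finally, for $\varepsilon>0$,
\begin{equation}    \label{eq:pade}
B(\ln(1+\varepsilon))=\frac{\ln(1+\varepsilon)}{\varepsilon}
\leq\frac{6+\varepsilon}{6+4\varepsilon},
\end{equation}
as one sees by multiplying by $\varepsilon$ and comparing derivatives.

\begin{lemma}       \label{lem:velocity}
Let $y>0$, $\mathrm{e}^yb<\theta$, and $V=b(\theta-b)/\theta>1/6$. Then
$\partial H/\partial y<0$ and
\begin{equation}    \label{eq:velocity}
\frac{\partial H}{\partial b}\leq
W(b)\,\bigg(\frac{B(y)}{b-1/6}-\frac1b\bigg)\,
\bigg|\frac{\partial H}{\partial y}\bigg|,\qquad
W(b)=\frac{b-1/6}{V-1/6}.
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be the density of $X_b$, let $\nu=b/\theta$ and
$x=\mathrm{e}^y\nu$, and let $\chi$ be the characteristic function of
$(x,1)$. With
\begin{displaymath}
\zeta(u)=\ln\frac{u\,(1-\nu)}{\nu\,(1-u)}
\end{displaymath}
and covariances taken with respect to $f$, we have
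\begin{displaymath}
\frac{\partial H}{\partial y}=-xf(x),\qquad
\frac{\partial H}{\partial b}=\Cov(\zeta,\chi)-\frac{xf(x)}{b}.
\end{displaymath}
The function $B(\zeta)+\nu\zeta$ equals both $\nu(1-\nu)\zeta/(u-\nu)$
and $(1-\nu)B(\zeta)/(1-u)$. The derivative of $u(1-u)f(u)$ is
$\theta(\nu-u)f(u)$. Differentiating the product of these two functions,
we find
\begin{displaymath}
\frac{\mathrm d}{\mathrm du}\big\{(1-\nu)\,B(\zeta)\,uf(u)\big\}
=\big(B'(\zeta)+\nu-V\zeta\big)f(u).
\end{displaymath}
The expression in braces vanishes at $0$ and at $1$. Integration over
$(0,1)$ and over $(x,1)$ therefore yields, with $z=\zeta(x)$,
\begin{displaymath}
\Cov\big(V\zeta-B'(\zeta),\chi\big)=(1-\nu)\,B(z)\,xf(x).
\end{displaymath}
By (\ref{eq:B}), $\zeta/6-B'(\zeta)$ is a nondecreasing function of $u$
and so has nonnegative covariance with $\chi$. Hence
$(V-1/6)\Cov(\zeta,\chi)\leq(1-\nu)B(z)\,xf(x)$. As $V=b(1-\nu)$, this
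means that
\begin{displaymath}
\frac{\partial H}{\partial b}\leq
\frac{1/6-V(1-B(z))}{b\,(V-1/6)}\;xf(x).
\end{displaymath}
Now $(1-\nu)(1-\mathrm{e}^{-z})=1-\mathrm{e}^{-y}$, and in particular
$z>y$. Using (\ref{eq:B}) once more,
\begin{displaymath}
V(1-B(z))=b\,(1-\mathrm{e}^{-y})(1+B'(z))\geq b\,(1-B(y)).
\end{displaymath}
Inserting this above gives (\ref{eq:velocity}).
\end{proof}

The constant $2/3$ corresponds to $\mathrm{e}^y=1+1/(3b)$, where the
right-hand side of (\ref{eq:velocity}) need not be negative. We
therefore do not try to prove monotonicity in $b$ and use instead that
$b$ moves in steps of length $1/2$.

\begin{lemma}       \label{lem:step}
Let $2\beta$ be an integer with $1\leq\beta\leq\theta-1$, and let
$\mathrm{e}^y\geq1+1/(3\beta)$. Then
\begin{equation}
H(\beta+1/2,y)\leq H(\beta,y).
\end{equation}
\end{lemma}

\begin{proof}
Set $\beta'=\beta+1/2$, $B_0=3\beta\ln(1+1/(3\beta))$, and
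\begin{displaymath}
g(b)=\frac{B_0}{b-1/6}-\frac1b.
\end{displaymath}
We first show that
\begin{equation}    \label{eq:int}
\int_\beta^{\beta'}\!\sqrt b\;g(b)\dd b
=2\int_{\sqrt\beta}^{\sqrt{\beta'}}
\bigg(B_0\Big(1+\frac1{6\sigma^2-1}\Big)-1\bigg)\dd\sigma\leq0.
\end{equation}
By the Cauchy--Schwarz inequality, applied to the factors
$1/(\sqrt6\,\sigma\pm1)$, the mean value of $1/(6\sigma^2-1)$ over the
second interval is at most $R=((6\beta-1)(6\beta+2))^{-1/2}$. It thus
suffices to check that $B_0(1+R)\leq1$. For $\beta=1$, the left-hand
side is less than $0.8631\cdot1.1582<1$. For $\beta\geq3/2$, we have
$(6\beta+1/3)^2\leq(6\beta-1)(6\beta+2)$, and (\ref{eq:pade}) gives
\begin{displaymath}
\frac1{B_0}-1\geq\frac1{6\beta+1/3}\geq R.
\end{displaymath}

On $[\beta,\beta']$, we have $1/V=1/b+1/(\theta-b)\leq3$. The
representation
\begin{displaymath}
\frac1{W(b)}=1-\frac{b^2}{\theta\,(b-1/6)}
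\end{displaymath}
shows that $W$ is increasing and greater than one there. Because
$b\,g(b)$ decreases, $g$ changes sign at most once, from plus to minus.
Consequently $Wg\leq W_*g$ for some constant $W_*>0$, and
(\ref{eq:int}) implies that
\begin{equation}    \label{eq:int2}
\int_{b_0}^{\beta'}\!\sqrt b\;W(b)\,g(b)\dd b\leq0,\qquad
\beta\leq b_0\leq\beta'.
\end{equation}

We can assume that $\mathrm{e}^y\beta<\theta$, as otherwise both sides
of the asserted inequality vanish. The equation
$H(b,y+\eta(b))=H(\beta,y)$ then defines a differentiable function
$\eta$ on $[\beta,\beta']$ with $\eta(\beta)=0$. We have to show that
$\eta(\beta')\leq0$. Suppose the contrary and let $b_0$ be the last zero
of $\eta$. To the right of $b_0$, we have
$B(y+\eta)\leq B_0\,\mathrm{e}^{-\eta/2}$. By Lemma~\ref{lem:velocity},
the positive function $w=\mathrm{e}^{\eta/2}-1$ satisfies there
\begin{displaymath}
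2w'\leq W\,\bigg(\frac{B_0}{b-1/6}-\frac{1+w}{b}\bigg)\leq Wg-\frac wb,
\end{displaymath}
that is, $(2\sqrt b\,w)'\leq\sqrt b\;Wg$. Together with $w(b_0)=0$ and
(\ref{eq:int2}), this leads to the contradiction $w(\beta')\leq0$.
\end{proof}

We can now prove the main result.

\begin{theorem}     \label{thm:main}
Let $A$ be a nonzero $(m\times n)$-matrix, $m<n$, let $0<\delta<1$, and
let $r$ be an integer with $1\leq r<n$. If $r(A)\geq r$ and
$n\delta^2\leq r-2/3$, then
\begin{equation}    \label{eq:upper}
F_A(\delta)\leq\Psi_r(\delta^2).
\end{equation}
If $r(A)\leq r$ and $n\delta^2\geq r+2/3$, the reverse inequality holds.
In both cases, orthogonal projections of rank $r$ attain the bound.
\end{theorem}

\begin{proof}
Let $1\leq r\leq n-2$ and $0<nt\leq r-2/3$. For $k=2,\ldots,r$, the
number $\beta=(n-k)/2$ and the number $y$ from (\ref{eq:PsiH}) satisfy
the assumptions of Lemma~\ref{lem:step}. The terms in (\ref{eq:max}) are
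thus nondecreasing in $k$, and Theorem~\ref{thm:list} gives
$\Phi(\lambda,t)\leq\Psi_r(t)$ on $\Lambda(n,r)$. By (\ref{eq:reflect}),
the reverse inequality holds on $\Lambda(n,r)$ if $2\leq r\leq n-1$ and
$r+2/3\leq nt<n$. If $r(A)$ is greater or less than $r$, one first
lowers or raises eigenvalues within $[0,1]$ until their sum is $r$ and
uses the monotonicity of $\Phi$.

Two cases are left. If $r(A)\geq r=n-1$, then $A$ is, because of $m<n$,
a multiple of a projection of rank $n-1$. If $r(A)\leq r=1$, then $A$
has rank one. Equality holds in either case.
\end{proof}

Appending zero columns and letting $n$ tend to infinity with $n\delta^2$
fixed, one obtains the Gaussian counterpart. If $\|A\|=1$, if $r=r(A)$
is an integer, and if $g$ is a standard Gaussian vector, then
\begin{equation}
\Prob\big(\|Ag\|^2<y\big)\leq\Prob\big(\chi_r^2<y\big),\qquad
y\leq r-2/3,
\end{equation}
and the reverse inequality holds for $y\geq r+2/3$.

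As an example on the sphere, take the matrices $A=T^t$ from \cite{Y1}
that belong to an interaction graph with $N$ vertices. Here $m=3N$, and
$T^tT$ consists of three copies of $I+L$, with $L$ the Laplacian of the
graph. If the graph is regular of degree $d\geq1$, then
$\|A\|_F^2=m(1+d)$ and $\|A\|^2\leq1+2d$. The estimate (\ref{eq:upper})
thus applies with $r=\lfloor m/2\rfloor$, whatever the condition number
and the multiplicity of the largest singular value are.

Rounding the stable rank can be avoided at the price of the constant
\begin{equation}
\gamma(j)=\frac{6j}{9j-4},\qquad j\geq1,
\end{equation}
which decreases from $6/5$ to $2/3$. We do not claim that it is optimal
for finite $j$.

\begin{theorem}     \label{thm:real}
Let $A$ be a nonzero $(m\times n)$-matrix, $m<n$, with stable rank $r$,
not necessarily an integer, and let $0<\delta<1$. Then {\rm(\ref{eq:upper})}
holds if $n\delta^2\leq r-\gamma(n-r)$, and the reverse inequality holds
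if $n\delta^2\geq r+\gamma(r)$.
\end{theorem}

\begin{proof}
We have $1\leq r\leq n-1$. By (\ref{eq:reflect}), it is enough to prove
$\Phi(\lambda,t)\leq\Psi_r(t)$ for all $\lambda\in\Lambda(n,r)$ and
$0<nt\leq r-\gamma(n-r)$. Split every variable in (\ref{eq:Phi}) into
$N$ independent copies of $G(1/(2N))$ and apply Lemma~\ref{lem:path} to
$\Lambda(Nn,Nr)$. Let $k_N$ be the number $k$ in the resulting point
(\ref{eq:three}). Along a subsequence, $k_N/N$ tends to some real
$k\in[0,r]$, and the corresponding gamma sums converge in distribution
to
\begin{displaymath}
(1-t)\,G(k/2)+(s_k-t)\,G((n-k)/2).
\end{displaymath}
This limit has no atoms. For $k=0$, its first term is absent and it is
positive, so that $\Phi(\lambda,t)=0$. Otherwise, $\Phi(\lambda,t)$ is
bounded by the expression (\ref{eq:PsiH}).

It remains to show that $H(b,y)$ is nonincreasing for
$b\geq\beta=(n-r)/2$. By assumption,
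$\varepsilon=\mathrm{e}^y-1\geq3/(9\beta-2)$, so that
$B(y)\leq1-1/(6\beta)$ by (\ref{eq:pade}). Where
$\mathrm{e}^yb\geq\theta$, the function $H$ vanishes. Elsewhere
$\theta-b>\varepsilon b>1/3$ and $b\geq1/2$, and hence $V>1/5$. There
Lemma~\ref{lem:velocity} applies and gives $\partial H/\partial b\leq0$.
\end{proof}


\section{On the optimality of the constant in high dimensions}
\label{sec5}

We finally construct matrices that are worse than projections as soon as
one comes closer to the mean than Theorem~\ref{thm:main} permits. They
arise from a projection by replacing a small fraction of the eigenvalues
by their average. The critical constant turns out to be independent of
the ratio $r/n$.

\begin{theorem}     \label{thm:sharp}
Let $0\leq c<2/3$. Let $r$ and $m<n$ be integers depending on $n$ such
that $r/n$ tends to a limit $\varrho$ with $0<\varrho<\liminf m/n$. For
all sufficiently large $n$, there are then $(m\times n)$-matrices $A$
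and $A'$ of stable rank $r$ with
\begin{equation}
\begin{aligned}
F_A(\delta)&>\Psi_r(\delta^2)&&\text{for }\;n\delta^2=r-c,\\
F_{A'}(\delta)&<\Psi_r(\delta^2)&&\text{for }\;n\delta^2=r+c.
\end{aligned}
\end{equation}
\end{theorem}

\begin{proof}
Fix a rational number $0<s<1$ and a small $\varepsilon\geq0$. Choose
integers $j$ such that $js$ is an integer and $j/n$ tends to
$\varepsilon$, with $j=0$ if $\varepsilon=0$. In the vector
$(1^{[r]},0^{[n-r]})$, replace $js$ ones and $j(1-s)$ zeros by $s$. For
small $\varepsilon$ and large $n$, the resulting vector $\lambda$ has
sum $r$, largest entry one, and at most $m$ nonzero entries. It thus
belongs to an $(m\times n)$-matrix of stable rank $r$.

Let $d=\pm c$, $t=(r-d)/n$, and $c_i=\lambda_i-t$. The sum of the $c_i$
is $d$, and the mean values of the $c_i^2$ and the $c_i^3$ tend to
\begin{align*}
M_2&=\varrho(1-\varrho)-\varepsilon s(1-s),\\
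M_3&=\varrho(1-\varrho)(1-2\varrho)-\varepsilon s(1-s)(1+s-3\varrho).
\end{align*}
By (\ref{eq:inv}), with $\omega=y/\sqrt n$, the quantity
$\sqrt n\,(\Phi(\lambda,t)-1/2)$ equals
\begin{displaymath}
-\frac1\pi\int_0^\infty
\prod_{i=1}^n\Big(1+\frac{c_i^2y^2}{n}\Big)^{-1/4}\,
\frac{\sqrt n}{y}\,
\sin\bigg(\frac12\sum_{i=1}^n\arctan\frac{c_iy}{\sqrt n}\bigg)\dd y.
\end{displaymath}
The product tends to $\exp(-M_2y^2/4)$. For large $n$, it is bounded by
a fixed multiple of $(1+y^2)^{-2}$, since a fixed fraction of the $c_i$
stays away from zero. The remaining factor tends to $d/2-M_3y^2/6$ and
is bounded in modulus by $|d|/2+y^2/6$. By dominated convergence,
\begin{equation}    \label{eq:limit}
\lim_{n\to\infty}\sqrt{\pi n}\,\Big(\Phi(\lambda,t)-\frac12\Big)
=L(\varepsilon),\qquad
L(\varepsilon)=\frac1{\sqrt{M_2}}\Big(\frac{M_3}{3M_2}-\frac d2\Big).
\end{equation}
The value $L(0)$ belongs to the projection. In the derivative
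\begin{align*}
L'(0)&=\frac{s(1-s)}{(\varrho(1-\varrho))^{3/2}}
\Big(\frac{1-2\varrho}2-\frac{1+s-3\varrho}3-\frac d4\Big)\\
&=\frac{s(1-s)}{(\varrho(1-\varrho))^{3/2}}\;\frac{2-4s-3d}{12},
\end{align*}
the ratio $\varrho$ drops out of the factor that determines the sign.
For $d=c$ and $s$ near zero, $L'(0)$ is positive. For $d=-c$ and $s$
near one, it is negative. A sufficiently small $\varepsilon>0$ therefore
gives the matrices $A$ in the first case and $A'$ in the second.
\end{proof}

The same constant determines, for every matrix, where $F_A$ passes the
value $1/2$.

\begin{theorem}     \label{thm:median}
Let $A$ be a nonzero $(m\times n)$-matrix, $m<n$, and let $\delta_*$ be
the solution of $F_A(\delta_*)=1/2$. Then
\begin{equation}    \label{eq:median}
|\,n\delta_*^2-r(A)\,|\leq\frac23,
\end{equation}
and no smaller constant is valid for all such matrices.
\end{theorem}

\begin{proof}
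The function $F_A$ is continuous and increases strictly from zero to
one, so that $\delta_*$ is well defined. Let $r=r(A)$, $t=\delta^2$, and
$0<nt<r-2/3$. Form the block diagonal matrix with the blocks $A$ and
$\delta\|A\|I_j$. It has $n_j=n+j$ columns and the stable rank
$r_j=r+jt$. Its additional coefficients in (\ref{eq:Phi}) are zero.
Neither $F_A(\delta)$ nor $r_j-n_jt=r-nt$ is therefore changed, while
$r_j$ and $n_j-r_j$ tend to infinity with $j$. For large $j$,
Theorem~\ref{thm:real} thus gives
\begin{displaymath}
F_A(\delta)\leq
\Prob\big((1-t)\,G(r_j/2)-t\,G((n_j-r_j)/2)<0\big).
\end{displaymath}
The sum on the right has fixed mean and a variance that tends to
infinity. By the central limit theorem, $F_A(\delta)\leq1/2$. In the
same way, $F_A(\delta)\geq1/2$ for $r+2/3<nt<n$. This proves
(\ref{eq:median}).

For projections, the limit $L(0)$ in (\ref{eq:limit}) is positive if
$d<2(1-2\varrho)/3$. Then $n\delta_*^2<r-d$ for large $n$. Since
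$\varrho>0$ can be chosen arbitrarily small, the constant in
(\ref{eq:median}) cannot be lowered.
\end{proof}


\end{document}
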